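# The Width of Weight-Tied Multi-Channel Graph Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-channel graph convolution (MCGC) applies a separate $d\times c$ matrix to each graph frequency, using one dense edge relation, or head, per frequency. Layers with few heads serve as approximations of it. We determine how wide such a layer must be to compute MCGCs exactly when it is repeated with the same weights, without activation functions, between a linear encoder and decoder. Consider a graph with $\nu$ distinct Laplacian eigenvalues and the MCGCs that do not depend on the choice of eigenbasis. Two heads, the identity and the Laplacian, compute each of them at width below $\sqrt{\nu dc}+2(d+c)$. The standard realization has width $\nu\min(d,c)$. With $k\ge2$ polynomial heads, which reach $k-1$ hops, width $\sqrt{\nu dc/(k-1)}+O(d+c)$ suffices. No fixed choice of $k$ heads, at any depth, improves this by more than $O(d+c)$.

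## 1 Introduction

Neural networks on graphs usually carry many feature channels, and different channels may need different parts of the graph spectrum. The paper *Multi-Channel Graph Convolutions* (Anonymous) derives the convolution that gives full control over this choice. It consists of one dense head and one feature transformation for each Fourier basis vector. That paper then proposes localized MCGCs, which keep a few sparse heads. These heads are required to have linearly independent dominant eigenvectors, so that each amplifies its own signal.

However, the gap between the localized layer and the exact convolution is not quantified. Dominant eigenvectors describe repeated application of a single head. A repeated layer also contains products of different heads, whose effect depends on the feature transformations and thus on the number of hidden channels. We therefore ask how many heads and channels one repeated layer needs in order to compute every MCGC.

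We show that $k\ge 2$ fixed heads and $h$ hidden channels provide at most $(k-1)h^2+h(d+c)$ degrees of freedom, and that polynomial heads attain the leading term. The lower bound is a dimension count, and most of our work is the matching construction. We summarize our contributions as follows, for linear networks and basis-independent MCGCs:

- We prove that the least width over all fixed choices of $k\geq 2$ heads is $\sqrt{\nu dc/(k-1)}+O(d+c)$ on every connected graph. It is attained by $I,L,\dots,L^{k-1}$, at the least depth possible for these heads (Section 3).
- We prove that every real $d\times c$ matrix polynomial of degree at most $p\tau$ can be read off the $\tau$-th power of a matrix polynomial of degree at most $p$ and size below $\sqrt{\tau dc}+2(d+c)$ (Sections 3.1 and 3.2).
- For two heads, we also give an explicit construction with controlled weights, at a constant factor more width (Section 4.1).

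## 2 Preliminaries

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes and normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$. We write $\lambda_1,\dots,\lambda_\nu\in[0,2]$ for the distinct eigenvalues of $L$ and $P_1,\dots,P_\nu$ for the orthogonal projections onto their eigenspaces. Input signals are matrices $X\in\mathbb R^{n\times d}$, and outputs have $c$ channels.

### 2.1 Multi-Channel Graph Convolutions

Theorem 3.1 of Anonymous expresses the MCGC as $\sum_i u_iu_i^\top X\hat W_i$ for an orthonormal eigenbasis $u_1,\dots,u_n$. Roth & Liebig (2025) study the same operator as the MIMO graph convolution and relate it to the filters of Bruna et al. (2014). It is independent of the eigenbasis when equal eigenvalues have equal matrices. Throughout, an MCGC is such an operator:

$$X\mapsto\sum_{i=1}^{\nu}P_iXH_i,\qquad H_i\in\mathbb R^{d\times c}.\tag{1}$$

These operators form a space of dimension $\nu dc$. For a simple spectrum, $\nu=n$ and nothing is excluded.

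### 2.2 Realizations using Polynomials

Spectral filters are polynomials in the graph shift (Sandryhaila & Moura, 2013). In our case, interpolation gives a matrix polynomial $H(\lambda)=\sum_{v<\nu}C_v\lambda^v$ with $H(\lambda_i)=H_i$. A shift register evaluates it with a repeated layer. Block $v$ starts with $XC_v$, each step multiplies blocks $v\ge1$ by $L$ and moves them down by one, and block $0$ accumulates the result. This construction or its transpose has width $\nu\min(d,c)$.

Square-root savings are known in a different model. Paterson & Stockmeyer (1973) evaluate a polynomial of degree $\nu$ with $O(\sqrt\nu)$ nonscalar multiplications and bound this number from below by counting parameters. Their steps are not identical. Powers of a single matrix of linear forms are a model of computation in algebraic complexity (Gesmundo et al., 2017).

### 2.3 Weight-Tied Message Passing

Repeated linear layers are used to analyze which frequencies dominate in deep networks (Di Giovanni et al., 2023), and they form the core of message-passing state-space models (Ceni et al., 2025). ARMA filters (Isufi et al., 2017) run such a layer to equilibrium. We are not aware of an earlier exact realization of all MCGCs by a repeated two-head layer whose width is sublinear in $\nu$.

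## 3 Weight-Tied Multi-Channel Graph Convolutions

We now repeat one multi-head layer between a linear encoder and a linear decoder.

**Definition 3.1.** (Tied Network) A tied network with heads $A_0,\dots,A_{k-1}\in\mathbb R^{n\times n}$, width $h$ and depth $\tau$ is a map

$$X\mapsto\phi^{\tau}(XE)\,R,\qquad \phi(Z)=\sum_{j=0}^{k-1}A_jZW_j,$$

where $E\in\mathbb R^{d\times h}$, $W_j\in\mathbb R^{h\times h}$ and $R\in\mathbb R^{h\times c}$.

**Theorem 3.2.** *(Width of Tied Networks) Let $k\ge2$ and $h_0=\sqrt{\nu dc/(k-1)}$.*

*(a) Fix any $k$ heads and a width $h<h_0-\frac12(d+c)$. The MCGCs computed by such tied networks, over all depths, form a set of Lebesgue measure zero.*

*(b) With the heads $I,L,\dots,L^{k-1}$, every MCGC is computed exactly at depth $\tau=\lceil(\nu-1)/(k-1)\rceil$ and width*
$$h<\sqrt{\tau dc}+2(d+c)\le h_0+\tfrac52(d+c).$$
*With these heads, no smaller depth computes every MCGC at any width.*

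*Proof.* (a) Fix $\tau$ and a unit eigenvector $u_i$ for each $\lambda_i$. For a tied network $\Phi$, define $H_i$ by $xH_i=u_i^\top\Phi(u_ix)$ for $x\in\mathbb R^{1\times d}$. This gives a polynomial map $F_\tau$ from the $kh^2+h(d+c)$ weights to $\mathbb R^{\nu dc}$. If $\Phi$ is an MCGC, then $F_\tau$ returns its coefficients in Eq. 1.

The map is invariant under $(E,W_j,R)\mapsto(ES,S^{-1}W_jS,S^{-1}R)$ for invertible $S$. Its differential therefore vanishes on

$$\big(EZ,\ (W_jZ-ZW_j)_j,\ -ZR\big),\qquad Z\in\mathbb R^{h\times h}.$$

Let $e$ be the first row of $E$. For a dense set of weights, $e,eW_0,\dots,eW_0^{h-1}$ is a basis. At such a point, if the displayed vector is zero, then $eW_0^vZ=eZW_0^v=0$ for all $v$, so $Z=0$. The differential thus has rank at most $(k-1)h^2+h(d+c)$ on a dense set, and hence everywhere. By Sard's theorem, the image of $F_\tau$ has measure zero unless

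$$(k-1)h^2+h(d+c)\ge\nu dc.\tag{2}$$

The same holds for the countable union over $\tau$. The left side of Eq. 2 is at most $(k-1)(h+\frac{d+c}2)^2$, which proves (a).

(b) For $A_j=L^j$, put $M(\lambda)=\sum_j\lambda^jW_j$. Then $P_i\phi(Z)=P_iZM(\lambda_i)$, so the network is the MCGC with $H_i=EM(\lambda_i)^\tau R$. Apply Theorem 3.4 below with $p=k-1$ to the interpolating polynomial. The second inequality follows from $\tau\le\nu/(k-1)+1$ and $\sqrt{dc}\le(d+c)/2$. Finally, a polynomial that vanishes at all $\lambda_i$ but one has degree at least $\nu-1$, so $(k-1)\tau\ge\nu-1$ is necessary. □

The lower bound allows dense and nonsymmetric heads. If $q$ specified entries of the heads may also depend on the target MCGC, the same proof adds $q$ to the left side of Eq. 2. One head is insufficient at every width when $dc\ge2$, because all $H_i$ are then multiples of $EW_0^\tau R$.

For $k=2$, our layer can be written with the heads $L$ and $2I-L$, whose dominant eigenvectors are orthogonal. It is thus a localized MCGC in the sense of Anonymous on the graph with self-loops. The same layer can also be written with $2I-L$ and $3I-L$, which share their dominant eigenvector. Independent dominant eigenvectors are therefore not needed to attain the optimal width.

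### 3.1 Interactions Between Rotating Channels

Our construction starts from $m$ planar rotations, which we call units, and couples them weakly. We first describe the polynomials that these couplings generate.

Choose angles such that $\theta_1,\dots,\theta_m,\pi$ are linearly independent over $\mathbb Q$. Unit $i$ has a real affine function $r_i(\mu)=a_i+b_i\mu$ and two states $s=(i,\pm)$. We write $\bar s$ for the other state of the same unit. For a set $\mathcal I$ of units, $s\in \mathcal I$ means that the unit of $s$ lies in $\mathcal I$. Define

$$z_s=e^{\pm\sqrt{-1}\,\theta_i},\qquad \ell_s=z_sr_i,\qquad w_s=\pm\sqrt{-1}\,z_s^{-\tau}.$$

Replacing $s$ by $\bar s$ conjugates all three, and

$$w_s\ell_s^\tau+w_{\bar s}\ell_{\bar s}^\tau=0.\tag{3}$$

For $s,t$ in different units, the choice of angles gives $w_s\ne w_t$ and $z_s/z_t\notin\mathbb R$.

We use the divided differences of the $\tau$-th power,

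$$[st]=\sum_{x+y=\tau-1}\ell_s^x\ell_t^y,\qquad [sut]=\sum_{x+y+v=\tau-2}\ell_s^x\ell_u^y\ell_t^v,$$

where the exponents are nonnegative integers. They are symmetric in their indices and satisfy

$$(\ell_s-\ell_u)[sut]=[st]-[ut].\tag{4}$$

Put $B_{st}=w_s[sst]+w_t[stt]$. For sets of units $\mathcal I,\mathcal J$, let $V(\mathcal I,\mathcal J)$ be the complex span of

- all $[st]$ with $s\in\mathcal I$ and $t\in\mathcal J$, and
- all $B_{st}$ with $s,t$ in different units of $\mathcal I\cap\mathcal J$.

This is a space of polynomials in $\mu$ of degree below $\tau$.

**Lemma 3.3.** *(Independent Interactions) For a.e. $(a_i,b_i)_{i\le m}\in\mathbb R^{2m}$, the following hold.*

1. *For $s,t$ in different units, both coefficients of $\ell_s-\ell_t$ are nonzero.*
2. *For distinct states $s,u,t$, the functions $\ell_s-\ell_u$ and $\ell_u-\ell_t$ are linearly independent.*
3. *For all $\mathcal I,\mathcal J$,*
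$$\dim V(\mathcal I,\mathcal J)\ge\min\big(\tau,\ 4\,|\{(i,j)\in\mathcal I\times\mathcal J:i\ne j\}|\big).$$

*Proof.* Claim 1 holds whenever all $a_i,b_i$ are nonzero, because $z_s/z_t\notin\mathbb R$. Each instance of Claims 2 and 3 asks that some minor of a matrix, polynomial in the $a_i,b_i$, be nonzero. One example per instance is therefore enough.

For Claim 2, some unit contains exactly one of the three states. Set $r_i=\mu$ for this unit and $r_j=1$ for all others. Two of the three functions are then distinct constants, and the third is nonconstant.

We prove Claim 3 by induction on $m$. The case $m=1$ is trivial. Choose nonzero $r_1,\dots,r_{m-1}$ that satisfy the claim for $V'=V(\mathcal I\setminus\{m\},\mathcal J\setminus\{m\})$, and put $N=\dim V'$. For $i<m$, let $e_i\in\{0,1,2\}$ count how many of $(i,m)$ and $(m,i)$ lie in $\mathcal I\times\mathcal J$. Thus $e_i=2$ exactly when $i,m\in\mathcal I\cap\mathcal J$. With $N'=4\sum_ie_i$, it suffices to obtain dimension $\min(\tau,N+N')$.

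Choose a real $\mu_0$ at which $r_1,\dots,r_{m-1}$ and the Wronskian of a basis of $V'$ are nonzero. Then $V'$ has a basis

$$f_v(\mu)=(\mu-\mu_0)^v+O\big((\mu-\mu_0)^N\big),\qquad 0\le v<N.$$

For $\delta\neq0$, replace $r_i(\mu)$ by $r_i(\mu_0+\delta\mu)$ for $i<m$, and set $r_m=\mu$. Call the resulting space $V_\delta$. It contains the polynomials $\delta^{-v}f_v(\mu_0+\delta\mu)$, which tend to $1,\mu,\dots,\mu^{N-1}$ as $\delta\to0$.

Now let $s$ be a state of a unit $i<m$ with $e_i\ge1$, and let $t$ be a state of unit $m$. Put $\rho_{st}=z_t/(z_sr_i(\mu_0))$. These numbers are nonzero. They are also distinct, as their arguments modulo $\pi$ are $\pm\theta_m\pm\theta_i$. Up to a nonzero factor, $[st]\in V_\delta$ tends to

$$\sum_{v=0}^{\tau-1}\rho_{st}^v\mu^v.\tag{5}$$

If $e_i=2$, then $B_{st}\in V_\delta$ tends, up to a nonzero factor, to

$$\sum_{v=0}^{\tau-2}\big(w_s(\tau-1-v)+w_t(v+1)\big)\rho_{st}^v\mu^v.\tag{6}$$

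In this case $V_\delta$ also contains $[tt]=\tau z_t^{\tau-1}\mu^{\tau-1}$. Adding a multiple of it extends the sum in Eq. 6 to $v=\tau-1$.

As $w_s\ne w_t$, the coefficient sequences in Eqs. 5 and 6 span all sequences $\rho_{st}^v$, together with $v\rho_{st}^v$ when $e_i=2$. These form a basis of the solutions of a linear recurrence of order $N'$ with nonzero characteristic roots. Any $N'$ consecutive values of a solution can be prescribed. Combinations of the limits therefore have arbitrary coefficients in the degrees $N\le v<\min(\tau,N+N')$.

Together with $1,\dots,\mu^{N-1}$, the limits span a space of dimension at least $\min(\tau,N+N')$. Linear independence is an open condition, so the same bound holds for $V_\delta$ when $\delta$ is small. □

### 3.2 Matrix Polynomials as Powers

A coupling from $s$ to $t$ contributes $[st]$ to first order. If the reverse coupling acts on the same entry of the output, it contributes the same polynomial, and one degree of freedom is lost. For $d=c=1$, this affects about half of all couplings. We recover them by letting opposite couplings cancel to first order. Their product then contributes a square times $B_{st}$. As the states are complex, this square can take any value.

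**Theorem 3.4.** *(Matrix Polynomials as Powers) Let $p,\tau,d,c\ge1$ and $m=\lceil\frac12\sqrt{\tau dc}\,\rceil+d+c-1$, so that $2m<\sqrt{\tau dc}+2(d+c)$. Every real $d\times c$ matrix polynomial $H$ of degree at most $p\tau$ can be written as*

$$H(\lambda)=E\,M(\lambda)^\tau R,$$

*where $E$ and $R$ are real constant matrices and $M$ is a real $2m\times2m$ matrix polynomial of degree at most $p$.*

*Proof.* Fix $m$ units as in Lemma 3.3 and substitute $\mu=\lambda^p$. Let $\mathcal H$ be the space of real $d\times c$ matrix polynomials of degree at most $p\tau$.

**Step 1: Assigning channels.** Partition the units into sets $\mathcal I_1,\dots,\mathcal I_d$ of size at least $\lfloor m/d\rfloor$. Partition them again into sets $\mathcal J_1,\dots,\mathcal J_c$ of size at least $\lfloor m/c\rfloor$. If $d\ge c$, the number of pairs of distinct units in $\mathcal I_\alpha\times\mathcal J_\beta$ is at least

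$$\Big\lfloor\frac md\Big\rfloor\Big(\Big\lfloor\frac mc\Big\rfloor-1\Big)\ge\frac{m-d+1}{d}\cdot\frac{m-2c+1}{c}\ge\frac\tau4.$$

The case $c>d$ is symmetric. By Claim 3, each $V(\mathcal I_\alpha,\mathcal J_\beta)$ contains all polynomials in $\mu$ of degree below $\tau$.

Index the hidden channels by states. Set $E_{\alpha s}=1$ for $s\in\mathcal I_\alpha$ and $R_{t\beta}=w_t$ for $t\in\mathcal J_\beta$, with all other entries zero.

**Step 2: Coupling the units.** Call an array $(x_{st})$ of complex polynomials *self-conjugate* if $x_{\bar s\bar t}$ is obtained from $x_{st}$ by conjugating its coefficients. Call $s,t$ *twins* if they lie in different units of the same set $\mathcal I_\alpha\cap\mathcal J_\beta$. We use three real vector spaces of self-conjugate arrays:

- $\mathcal S$ consists of the arrays $\sigma$ with entries of degree at most $p$.
- $\mathcal K$ consists of the antisymmetric arrays $\kappa$ supported on twins, with entries of degree below $p$.
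- $\mathcal P$ consists of the symmetric arrays $\xi$ supported on twins, with entries of degree below $p$.

For $\varepsilon>0$, define

$$M=\operatorname{diag}(\ell_s)+K,\qquad K_{st}=\frac{\varepsilon\kappa_{st}+\varepsilon^2\sigma_{st}}{w_t}.$$

Expanding the power by the number of factors $K$ gives

$$(M^\tau)_{st}=\mathbf 1_{s=t}\,\ell_s^\tau+K_{st}[st]+\sum_uK_{su}K_{ut}[sut]+O(\varepsilon^3).$$

The entry $(EM^\tau R)_{\alpha\beta}$ is obtained by multiplying by $w_t$ and summing over $s\in\mathcal I_\alpha$ and $t\in\mathcal J_\beta$. Its term of order $\varepsilon^0$ vanishes by Eq. 3. Its term of order $\varepsilon$ vanishes because $\kappa$ is antisymmetric and supported on twins, while $[st]$ is symmetric. Hence

$$\varepsilon^{-2}EM^\tau R=\Psi_1(\sigma)+\Gamma(\kappa)+\varepsilon\,\Theta(\varepsilon,\kappa,\sigma),\tag{7}$$

where $\Theta$ is polynomial in its arguments and

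$$\Psi_1(\sigma)_{\alpha\beta}=\sum_{s\in\mathcal I_\alpha,\ t\in\mathcal J_\beta}\sigma_{st}[st],\qquad
\Gamma(\kappa)_{\alpha\beta}=\sum_{s,u,t\in\mathcal I_\alpha\cap\mathcal J_\beta}\frac{\kappa_{su}\kappa_{ut}}{w_u}[sut].$$

Conjugation permutes the summands, so all terms of Eq. 7 lie in $\mathcal H$.

**Step 3: A surjective linear map.** For $\xi\in\mathcal P$, define

$$\Psi_2(\xi)_{\alpha\beta}=-\sum_{\{s,t\}}\frac{\xi_{st}}{w_sw_t}B_{st},$$

where the sum runs over unordered twins in $\mathcal I_\alpha\cap\mathcal J_\beta$. We claim that $\Psi(\xi,\sigma)=\Psi_1(\sigma)+\Psi_2(\xi)$ maps $\mathcal P\times\mathcal S$ onto $\mathcal H$.

Different entries $(\alpha,\beta)$ use disjoint variables, so we consider a single entry. We may also ignore self-conjugacy. Indeed, if complex arrays represent a real polynomial, then averaging this representation with its conjugate gives self-conjugate arrays.

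By Step 1, constant coefficients give all polynomials in $\lambda^p$ of degree below $\tau$. Coefficients of degree below $p$ therefore give all polynomials in $\lambda$ of degree below $p\tau$. As each $B_{st}$ has degree at most $\tau-2$ in $\mu$, some available $[st]$ has degree exactly $\tau-1$. Then $\lambda^p[st]$ supplies the degree $p\tau$, and the claim follows.

**Step 4: The quadratic term.** Define $\mathrm{Sq}\colon\mathcal K\to\mathcal P$ on twins by

$$\mathrm{Sq}(\kappa)_{st}=\kappa_{st}^2\bmod(\ell_s-\ell_t).$$

By Claim 1, the modulus has degree $p$ in $\lambda$ and has $p$ distinct roots. We show that

$$\Gamma(\kappa)-\Psi_2(\mathrm{Sq}(\kappa))\in\Psi_1(\mathcal S).\tag{8}$$

By the same averaging, it suffices to write each entry as a combination of brackets $[st]$ with $s,t\in\mathcal I_\alpha\cap\mathcal J_\beta$ and complex polynomial coefficients of degree at most $p$.

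The terms of $\Gamma$ with $t=s$ sum to $-\sum_{\{s,u\}}\kappa_{su}^2B_{su}/(w_sw_u)$. Write $\kappa_{su}^2=\mathrm{Sq}(\kappa)_{su}+g\cdot(\ell_s-\ell_u)$ with $\deg g<p$. The first part gives $\Psi_2(\mathrm{Sq}(\kappa))$. The second has the required form, since Eq. 4 gives

$$(\ell_s-\ell_u)B_{su}=w_s\big([ss]-[su]\big)+w_u\big([su]-[uu]\big).$$

In every other nonzero term, $s,u,t$ are distinct. Write $\kappa_{su}\kappa_{ut}=g_0+\mu g_1$, where $g_0,g_1$ have degree below $p$ in $\lambda$. By Claim 2, both $1$ and $\mu$ are linear combinations of $\ell_s-\ell_u$ and $\ell_u-\ell_t$. By Eq. 4, both $[sut]$ and $\mu[sut]$ are thus linear combinations of $[su]$, $[ut]$ and $[st]$. This proves Eq. 8.

Applying a linear right inverse of $\Psi_1$ on its image gives a continuous map $Q\colon\mathcal K\to\mathcal S$ with $\Gamma(\kappa)=\Psi_2(\mathrm{Sq}(\kappa))+\Psi_1(Q(\kappa))$. Replace $\sigma$ by $\sigma-Q(\kappa)$ in the definition of $M$. Then Eq. 7 becomes

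$$\varepsilon^{-2}EM^\tau R=\Psi\big(G(\kappa,\sigma)\big)+\varepsilon\,\tilde\Theta(\varepsilon,\kappa,\sigma),\qquad G(\kappa,\sigma)=(\mathrm{Sq}(\kappa),\sigma),\tag{9}$$

where $\tilde\Theta$ is continuous with values in $\mathcal H$.

**Step 5: Removing the error.** Swapping and conjugating generate a group of order four that acts freely on ordered twins. Choose one pair $(s,t)$ from each orbit and evaluate its entry at the $p$ roots of $\ell_s-\ell_t$. This identifies both $\mathcal K$ and $\mathcal P$ with $\mathbb C^N$ for some $N\ge0$, and $\mathrm{Sq}$ becomes coordinatewise squaring. Thus $G$ is a proper map of Brouwer degree $2^N$.

Let $\Psi^+$ be a linear right inverse of $\Psi$, and put $y=\Psi^+H$. Choose an open ball containing $G^{-1}(y)$. On its boundary, $\|G-y\|$ has a positive minimum. For small $\varepsilon>0$, this minimum exceeds $\|\varepsilon\Psi^+\tilde\Theta\|$ throughout the closed ball. By homotopy invariance of the degree, the equation

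$$G(\kappa,\sigma)+\varepsilon\Psi^+\tilde\Theta(\varepsilon,\kappa,\sigma)=y$$

has a solution. Applying $\Psi$ and using Eq. 9 gives $\varepsilon^{-2}EM^\tau R=H$.

**Step 6: Real coordinates.** Let $\Pi$ be the permutation matrix of $s\mapsto\bar s$. Then $\overline E=E\Pi$, $\overline M=\Pi M\Pi$ and $\overline R=\Pi R$. Let $S$ be block diagonal with the block $\left(\begin{smallmatrix}1&\sqrt{-1}\\1&-\sqrt{-1}\end{smallmatrix}\right)$ for each unit, so that $\overline S=\Pi S$. The matrices $ES$, $S^{-1}MS$ and $\varepsilon^{-2}S^{-1}R$ are real and represent $H$. This concludes the proof. □

As the result is an identity of polynomials, the same weights compute the filter $H$ on every graph. The proof does not bound the size of these weights. We address this in Section 4.1.

### 3.3 Equilibria and Approximations

We now consider two variations of the model. The first runs the layer to equilibrium. Here the classical parameter count for linear systems (cf. Kalman, 1963) shows that the square-root saving is lost.

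**Proposition 3.5.** *(Equilibrium Networks) Consider the maps $X\mapsto ZR$, where $Z\in\mathbb R^{n\times h}$ is the unique solution of $Z=ZW_0+LZW_1+XE$. If they include every MCGC, then $h\ge\nu dc/(d+c)$.*

*Proof.* Uniqueness means that all matrices $I-W_0-\lambda_iW_1$ are invertible. Put $S=I-W_0-\lambda_1W_1$, $W=S^{-1}W_1$ and $R'=S^{-1}R$. Then $H_i=E(I-(\lambda_i-\lambda_1)W)^{-1}R'$. This is a smooth function of $(E,W,R')$ on an open set, and it is invariant under a change of hidden basis. As in Theorem 3.2, its differential has rank at most $h(d+c)$. Sard's theorem gives the claim. □

The second variation allows an error. At polynomial depth, most of the lower bound remains.

**Proposition 3.6.** *(Approximation) Fix $k$ heads, a width $h$ and a depth $\tau$. Suppose that every MCGC with all entries of $H_1,\dots,H_\nu$ in $\{\pm1\}$ is within operator-norm distance less than $1$ of such a tied network, where signals carry the Frobenius norm. Then*

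$$kh^2+h(d+c)\ge\frac{\nu dc}{2\log_2(4e(\tau+2))}.$$

*Proof.* Warren (1968) shows that $N\ge P$ real polynomials of degree at most $g$ in $P$ variables attain at most $(4egN/P)^P$ sign patterns in $\{\pm1\}^N$. For the coordinates of $F_\tau$, we have $N=\nu dc$, $P=kh^2+h(d+c)$ and $g=\tau+2$. By assumption, they attain all $2^N$ patterns. Put $x=N/P$. If $x\ge4$, then $2^x\le4egx\le4eg\,2^{x/2}$, so $x\le2\log_2(4eg)$. For $x<4$, this inequality is immediate. □

## 4 Examples

We give an explicit two-head network, and a family of graphs on which the optimal heads are one-hop for any given $k$. Table 1 evaluates our bounds. Its first column uses the dimensions of the function approximation task of Anonymous, assuming a simple spectrum.

| Width with heads $I,L$ | $\nu=64,\ d=c=32$ | $\nu=10^4,\ d=c=1$ |
|---|---:|---:|
| Shift register | 2048 | 10000 |
| Lower bound at equilibrium (Proposition 3.5) | 1024 | 5000 |
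| Explicit network (Proposition 4.1) | 736 | 283 |
| Construction of Theorem 3.4 | 380 | 102 |
| Lower bound at any depth (Eq. 2) | 226 | 100 |

Table 1: Widths for computing every MCGC. The explicit networks use $(a,b)=(11,6)$ and $(141,71)$.

### 4.1 An Explicit Network

The following network uses two rings of channels as clocks. It stores the coefficients in a rectangular array, as Paterson & Stockmeyer (1973) do, and addresses them by the Chinese remainder indexing of Good (1958).

**Proposition 4.1.** *(Two Rings) Let $H$ be a real $d\times c$ matrix polynomial of degree below $\nu$, and let $a,b$ be coprime positive integers with $ab\ge\nu$. A tied network with heads $I,L$, depth $\nu$ and width $ad+2bc$ computes the filter $H$. Its weights have absolute value at most $\max(2,\max_{\lambda\in[0,2]}\|H(\lambda)\|_2)$.*

*Proof.* Write $H(\lambda)=\sum_{v<\nu}C_vU_v(1-\lambda)$ with the Chebyshev polynomials $U_v$ of the second kind. These are orthonormal for a probability measure on $[-1,1]$, so $\|C_v\|_2\le\max_{[0,2]}\|H\|_2$ by Cauchy–Schwarz. By their recurrence, $Y=\left(\begin{smallmatrix}2-2\lambda&1\\-1&0\end{smallmatrix}\right)$ satisfies $(Y^v)_{11}=U_v(1-\lambda)$.

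Let $S_a$ move position $r$ to position $r+1$ modulo $a$, and set

$$M(\lambda)=\begin{pmatrix}S_a\otimes I_d&K\\0&S_b\otimes Y\otimes I_c\end{pmatrix}.$$

The encoder writes to position $0$ of the first ring, and the decoder reads position $0$ of the second. Both $K$ and the decoder use only the first coordinate of $Y$. For $0\le v<\nu$, let $K$ have the block $C_v$ from position $\nu-1-v\bmod a$ to position $-v\bmod b$. These locations are distinct by the Chinese remainder theorem. All other blocks are zero.

A term of $EM^\nu R$ takes $\nu-1-v$ steps in the first ring, crosses once, and takes $v$ steps in the second ring. To end at position $0$, it must cross at the block $C_v$. It thus contributes $C_vU_v(1-\lambda)$, and these terms sum to $H$. □

For $d=c$ and large $\nu$, suitable $a,b$ give width $(2\sqrt2+o(1))\,d\sqrt\nu$.

### 4.2 One-Hop Heads

For $k\ge3$, the heads in Theorem 3.2(b) reach several hops. The next example shows that restricting to one-hop heads does not permit a stronger lower bound on all graphs.

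**Proposition 4.2.** *(Circulant Graphs) Let $p=k-1\ge1$, let $n>3p$ be prime, and connect the nodes of $\mathbb Z_n$ whose difference lies in $\Sigma=\{\pm1,\dots,\pm p\}$. The width in Theorem 3.2(b) is attained by $k$ heads supported on edges and self-loops.*

*Proof.* Let $C$ be the adjacency matrix of the $n$-cycle. The heads $I,C,\dots,C^p$ have the required support. It suffices to show that $L$ and $C$ have the same eigenspaces, as we can then interpolate on the spectrum of $C$ and apply Theorem 3.4.

For a primitive $n$-th root of unity $\zeta$, the Fourier mode $t$ has Laplacian eigenvalue $1-\frac1{2p}\sum_{v\in\Sigma}\zeta^{tv}$. The eigenvalue for $t=0$ is simple. As $\zeta,\dots,\zeta^{n-1}$ are linearly independent over $\mathbb Q$, nonzero $t,t'$ have the same eigenvalue exactly when $g=t'/t$ satisfies $g\Sigma=\Sigma$. Then $g\in\Sigma$, and up to sign, $1\le g\le p$. If $g\ge2$, one of $g,2g,\dots,pg$ lies in $(p,2p]$ and thus outside $\Sigma$. Hence $t'=\pm t$, as for $C$. □

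## 5 Conclusion

In this work, we determined the width at which one repeated linear layer with $k\ge2$ fixed heads computes all basis-independent MCGCs. For the best choice of heads, it is $\sqrt{\nu dc/(k-1)}$ up to an additive $O(d+c)$. The identity and the Laplacian already suffice for exact computation. Further heads reduce the leading term by at most a factor of $\sqrt{k-1}$, whatever their dominant eigenvectors.

Our results concern representation, and they do not cover training, activation functions, or edge weights that depend on the node features. Two questions remain open: whether the optimal constant can be attained with controlled weights, and whether $k\ge3$ one-hop heads attain it on every graph.

## References

Anonymous. Multi-channel graph convolutions. Manuscript under double-blind review.

J. Bruna, W. Zaremba, A. Szlam, and Y. LeCun. Spectral networks and locally connected networks on graphs. In *ICLR*, 2014.

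A. Ceni, A. Gravina, C. Gallicchio, D. Bacciu, C.-B. Schönlieb, and M. Eliasof. Message-passing state-space models: Improving graph learning with modern sequence modeling. arXiv:2505.18728, 2025.

F. Di Giovanni, J. Rowbottom, B. P. Chamberlain, T. Markovich, and M. M. Bronstein. Understanding convolution on graphs via energies. *Trans. Mach. Learn. Res.*, 2023.

F. Gesmundo, C. Ikenmeyer, and G. Panova. Geometric complexity theory and matrix powering. *Differential Geom. Appl.*, 55, 2017.

I. J. Good. The interaction algorithm and practical Fourier analysis. *J. R. Stat. Soc. B*, 20(2), 1958.

E. Isufi, A. Loukas, A. Simonetto, and G. Leus. Autoregressive moving average graph filtering. *IEEE Trans. Signal Process.*, 65(2), 2017.

R. E. Kalman. Mathematical description of linear dynamical systems. *J. SIAM Control*, 1(2), 1963.

M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2(1), 1973.

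A. Roth and T. Liebig. What can we learn from MIMO graph convolutions? In *IJCAI*, 2025. arXiv:2505.11346.

A. Sandryhaila and J. M. F. Moura. Discrete signal processing on graphs. *IEEE Trans. Signal Process.*, 61(7), 2013.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133(1), 1968.
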